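# Local-Global MCMC with learned proposals: a square-root speed-up for every reversible kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive local-global samplers such as FlEx²MCMC alternate a local Markov kernel with importance resampling from a proposal trained on the sampler's own states. Samsonov et al. left their mixing rate open. We determine it in terms of the spectral gap $\gamma$ of the local kernel and the small fraction $\eta$ of the current law that the proposal fails to cover. From a $B$-warm start, the worst-case mixing time is of order $(\gamma^{-1/2}+\eta/\gamma)\log B$, against $\gamma^{-1}\log B$ for the local kernel alone. The bound holds for every reversible kernel, with no assumption on dimension, tails or smoothness. We also prove the square-root rate for polynomially many walkers whose proposal is refitted by maximum likelihood. From a warm start, it suffices that one member of the model family has importance weights of finite variance. For multimodal targets seeded in every mode, only the gap within the modes matters. Finally, no parallel algorithm improves on the square root in general, and none attains it without enough data to learn from.

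## 1 Introduction

Let $\pi$ be a probability distribution known up to its normalizing constant. Local Markov chain Monte Carlo (MCMC) kernels, such as random-walk Metropolis or MALA, explore $\pi$ by diffusion. A reversible kernel with spectral gap $\gamma$ can need order $\gamma^{-1}\log B$ iterations to mix from a $B$-warm start, that is, from a law bounded by $B\pi$.

Local-global samplers insert independent proposals from a generative model between the local moves [13, 25]. Samsonov et al. [25] use iterated sampling importance resampling (i-SIR) for the global move and call the combination Ex²MCMC. They prove that it is $V$-geometrically ergodic for a fixed proposal. In the adaptive version, FlEx²MCMC, the proposal is a normalizing flow trained on a population of walkers. For this version they establish convergence of the parameters to stationary points of the loss, assuming bounds on the importance weights that are uniform over all parameters. They pose its mixing rate as an open problem.

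The difficulty is that the training is circular. A good proposal makes the chain mix, but the proposal is trained on a chain that has not yet mixed, and it learns the region that the walkers have already visited. One might therefore expect global moves only to rebalance that region, while exploration proceeds at the pace of the local kernel.

We show that they accelerate exploration as well. Local moves push a small amount of mass beyond the visited region. Once the proposal has learned this mass, the candidates drawn there carry large weights, and i-SIR multiplies it. The law of the walkers then spreads as a reaction-diffusion front. Its rate is the geometric mean of the local rate $\gamma$ and the resampling rate $1$.

**Contributions.**

- We prove the mixing bound $(\gamma^{-1/2}+\eta/\gamma)\log B$ for every reversible local kernel and every sequence of proposals that covers the current law up to mass $\eta$ (Theorem 1). Both terms are sharp (Theorem 5). A multimodal version is independent of the barriers between modes (Theorem 2).
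- We prove the square-root rate for finitely many walkers that train their own proposal by maximum likelihood (Theorem 3, Corollary 4). Diminishing adaptation and uniform weight bounds are not needed.
- We show that the square root is optimal among all parallel algorithms, and that an algorithm with too few samples to learn remains diffusive (Theorem 6).

As in [25], mixing is measured in iterations, with walkers and candidates processed in parallel. We do not claim to reduce the total number of target evaluations, and we do not bound the time spent optimizing the likelihood.

**Notations.** The state space $\mathbb X$ is standard Borel. All distributions have densities with respect to one $\sigma$-finite measure, and a distribution and its density share a symbol. We write $\mu(\phi)=\int\phi\,d\mu$, $\langle\phi,\phi'\rangle=\pi(\phi\phi')$, and
$$D_c(\mu\|\nu)=\int(\mu-c\nu)_+ ,$$
so that $\|\mu-\nu\|_{\rm TV}=D_1(\mu\|\nu)$. The letter $C$ denotes a sufficiently large universal constant, which may change between formulas. The notation $\tilde O$ hides logarithmic factors.

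## 2 Explore-Exploit samplers with a moving proposal

### 2.1 From i-SIR to Ex²MCMC

Given a proposal $\lambda$, let $w=\pi/\lambda$. From a state $x$, i-SIR draws $X^2,\dots,X^N$ independently from $\lambda$. It then selects one of $x,X^2,\dots,X^N$ with probability proportional to $w$ (see [3]). We allow $w$ to take the values $0$ and $\infty$; a state of infinite weight is kept. Denote this kernel by $\mathsf P_\lambda$.

For a local kernel $\mathsf R$, the Ex²MCMC kernel is $\mathsf K_\lambda=\mathsf P_\lambda\mathsf R$. An initial law $\xi$ and a sequence of proposals $(\lambda_k)$ determine the laws
$$\mu_0=\xi,\qquad \mu_{k+1}=\mu_k\mathsf K_{\lambda_k}. \tag{1}$$
In this section the sequence of proposals is deterministic. Its dependence on the walkers is treated in Section 3.

### 2.2 The mixing rate

We use two assumptions.

**A1.** The kernel $\mathsf R$ is $\pi$-reversible, and $\xi\ll\pi$.

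**A2.** For some $W\ge1$ and $\eta\ge0$, we have $D_W(\mu_k\|\lambda_k)\le\eta$ for all $k<T$.

A2 compares the proposal with the law on which it is trained, rather than with the target. It holds with $W=1$ if $\|\mu_k-\lambda_k\|_{\rm TV}\le\eta$, but it is much weaker than that. The proposal may underestimate $\mu_k$ by a factor $W$ and place most of its own mass elsewhere. It may also miss a fraction $\eta$ of $\mu_k$ entirely, and the missed part may be chosen adversarially at each step.

Let $\mathcal E(\phi)=\pi(\phi^2)-\pi((\mathsf R\phi)^2)$ be the Dirichlet form of $\mathsf R^2$. Define the gap and the spectral profile [14] by
$$\gamma=\inf_\phi\frac{\mathcal E(\phi)}{\operatorname{Var}_\pi(\phi)},\qquad
\gamma(v)=1\wedge\inf_{0<\pi(\phi\ne0)\le v}\frac{\mathcal E(\phi)}{\pi(\phi^2)} .$$
The number $\gamma$ lies between the absolute spectral gap of $\mathsf R$ and twice that gap. By Cauchy–Schwarz, $\gamma(v)\ge(1-v)\gamma$.

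**Theorem 1.** *Assume A1, A2 and $\gamma>0$. Let $\varepsilon\in(0,1/2]$ and $\eta\le\varepsilon/4000$, and let $B\ge2$ satisfy $D_B(\xi\|\pi)\le1/2$. Then $\|\mu_T-\pi\|_{\rm TV}\le\varepsilon$, provided that*
$$T\ge C\sum_{j=1}^{\lfloor\log_2B\rfloor}\left(\frac1{\sqrt{\gamma(2^{-j})}}+\frac{\eta}{\gamma(2^{-j})}\right)+C\left(\frac{\log(1/\varepsilon)}{\sqrt\gamma}+\frac{\eta}{\varepsilon\gamma}\right) \tag{2}$$
*and*
$$N\ge1+8W\varepsilon^{-1}\log(8T/\varepsilon). \tag{3}$$
*In particular, (2) holds if*
$$T\ge C\left\{\frac{\log(B/\varepsilon)}{\sqrt\gamma}+\frac\eta\gamma\Big(\log B+\frac1\varepsilon\Big)\right\}. \tag{4}$$

The proof is in Appendix B. At fixed $\varepsilon$, a learner with error $\eta$ divides the usual bound $\gamma^{-1}\log B$ by a factor of order $\min(1/\eta,\gamma^{-1/2})$. When $\eta\le\varepsilon\sqrt\gamma$, the bound becomes $C\gamma^{-1/2}\log(B/\varepsilon)$. The number of candidates is only logarithmic in $1/\gamma$.

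Cold starts are allowed, since one may always take $\log B=2+2\,\mathrm{KL}(\xi\|\pi)$. Under a log-Sobolev type profile, $\gamma(v)\ge\gamma_1\log(1/v)$ on $[1/B,1/2]$, the square-root terms in the sum (2) total $O(\sqrt{\log B/\gamma_1})$.

As an example, suitably tuned random-walk Metropolis has $\gamma^{-1}=O(\varkappa d)$ on a smooth, strongly log-concave target with condition number $\varkappa$ in dimension $d$ [2]. With an accurate learner, Theorem 1 replaces $\varkappa d$ by $\sqrt{\varkappa d}$.

### 2.3 Multimodal targets

In applications $\gamma$ may be exponentially small, and the walkers are initialized in all the modes [13, 25]. We express this as follows.

**A3.** The target is a mixture $\pi=\sum_i\alpha_i\pi_i$, and there are $\gamma_{\rm loc},\sigma>0$ such that

1. $\gamma_{\rm loc}\sum_i\alpha_i\operatorname{Var}_{\pi_i}(\phi)\le\mathcal E(\phi)$ for all bounded $\phi$;
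2. $\pi_i(1\wedge d\xi/d\pi)\ge\sigma$ for all $i$.

The first condition holds if $\mathsf R$ is lazy and its restrictions to the cells of a partition have gap at least $\gamma_{\rm loc}$. The second holds with $\sigma=s/m$ if there are $m$ modes and $\xi=m^{-1}\sum_i\pi(\cdot\mid S_i)$, where $\pi_i(S_i)\ge s$.

**Theorem 2.** *Assume A1–A3. Let $\varepsilon\in(0,1/2]$ and $\eta\le\varepsilon/8$, let $T\geq 2$ be even, and let $N$ satisfy (3). Then*
$$\|\mu_T-\pi\|_{\rm TV}\le\frac\varepsilon2+\frac{112}\sigma\Big(\frac1T+\eta\Big)\Big(1+\frac1{\gamma_{\rm loc}T}\Big).$$

For $\eta\le1/T$, accuracy $\varepsilon$ is thus reached after $O\big((\sigma\varepsilon\gamma_{\rm loc})^{-1/2}+(\sigma\varepsilon)^{-1}\big)$ iterations. At fixed $\sigma$ and $\varepsilon$, the sampler fills the modes and finds their weights in the square root of the relaxation time within a mode.

## 3 Adaptive version: FlEx²MCMC with finitely many walkers

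**Simultaneous learning and sampling.** Let $\{\lambda_\theta:\theta\in\Theta\}$ be a family of densities, for instance normalizing flows. We use the forward Kullback–Leibler loss, that is, maximum likelihood on the walkers. Where [25] takes one gradient step per iteration, we refit the proposal to a prescribed tolerance. We also allow a mixture of $J$ flows, fitted one at a time as in [19]. For $J=1$ the fit is ordinary maximum likelihood.

> **Algorithm 1.** Draw $Y_0[1],\dots,Y_0[M]$ independently from $\xi$. Write $\hat\mu_k$ for the empirical law of $Y_k[1],\dots,Y_k[M]$. For $k=0,\dots,T-1$:
> 1. Set $\Lambda_0=0$. For $i=1,\dots,J$, choose $\theta_i$ maximizing $\hat\mu_k(\log(\Lambda_{i-1}+\lambda_\theta))$ up to an additive error $\eta/16$, and set $\Lambda_i=\Lambda_{i-1}+\lambda_{\theta_i}$.
> 2. Set $\lambda_k=\Lambda_J/J$.
> 3. Draw $Y_{k+1}[j]\sim\mathsf K_{\lambda_k}(Y_k[j],\cdot)$, independently for $j=1,\dots,M$.

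The same walkers train the proposal and are moved by it, so they are neither independent nor individually Markov. We replace A2 by an assumption on the size and expressiveness of the family.

**A4.** There are $q,L\ge1$ such that

1. $|\Theta|\le e^q$;
2. for every law $\mu$ that (1) can produce when the proposals are finite mixtures from the family, some $\theta\in\Theta$ satisfies $\int\mu^2/\lambda_\theta\le L$.

The first condition holds when the parameters are stored in $q$ bits. In the second, $L$ need not be close to $1$.

The assumption can hold from arbitrarily cold starts. Suppose that $\mathbb X$ is finite and that $\pi,\xi,\mathsf R$ are invariant under a group with $n$ orbits, as in mean-field spin models. The invariant laws with orbit masses proportional to integers in $\{0,\dots,K\}$ then satisfy A4 with $L=1+n/K$ and $q=O(n\log(K+1))$.

We choose
$$(J,W)=\begin{cases}(1,\ 2)&\text{if }\log L\le\eta/4,\\[2pt]
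\big(\lceil C\eta^{-1}\log(L/\eta)\rceil,\ 2LJ/\eta\big)&\text{otherwise.}\end{cases} \tag{5}$$

**Theorem 3.** *Assume A1, A4 and $\gamma>0$, and let $\varepsilon,B$ be as in Theorem 1. Run Algorithm 1 with (3), (5) and*
$$\eta=\frac{\varepsilon\sqrt\gamma}{4000},\qquad T=\Big\lceil \frac{C\log(B/\varepsilon)}{\sqrt\gamma}\Big\rceil,\qquad M\ge CTJq\,(\eta^{-1}+\varepsilon^{-2}).$$
*Then $\mathbb P(|\hat\mu_T(\phi)-\pi(\phi)|>2\varepsilon)\le\varepsilon$ for each measurable $\phi:\mathbb X\to[0,1]$. In particular, the law of a uniformly chosen walker at time $T$ is within $3\varepsilon$ of $\pi$ in total variation.*

The proof is in Appendix C, and it transfers Theorem 2 to Algorithm 1 in the same way. In the first case of (5), one flow, $\tilde O(q\gamma^{-1}\varepsilon^{-2})$ walkers and $\tilde O(1/\varepsilon)$ candidates suffice.

From a warm start, nothing needs to be assumed about the intermediate laws.

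**Corollary 4.** *Assume A1, $\gamma>0$, $\xi\le B\pi$ and $|\Theta|\le e^q$, where $B\geq2$ and $q\geq1$. Suppose that $\int\pi^2/\lambda_{\theta_*}\le L_*$ for one unknown parameter $\theta_*$. Then the conclusion of Theorem 3 holds with*
$$T=O\big(\gamma^{-1/2}\log(B/\varepsilon)\big),\qquad M=\tilde O(q\gamma^{-3/2}\varepsilon^{-3}),\qquad N=\tilde O(B^2L_*\gamma^{-1}\varepsilon^{-3}).$$

*Proof.* Each $\mathsf K_\lambda$ preserves $\pi$, so every law in (1) is at most $B\pi$. Hence A4 holds with $L=B^2L_*$. ∎

The hypothesis on $\theta_*$ says that its importance weights have finite variance. The adaptive analysis in [25] requires this uniformly over all parameters.

## 4 Related work

The closest analysis of the learning phase is due to Gabrié, Rotskoff and Vanden-Eijnden [13]. In a continuous-time limit with exact learning, $\lambda_t=\mu_t$, they prove exponential convergence after a delay governed by $\log\sup(\pi/\mu_{t_0})$. Related results exist for birth-death dynamics [21, 22, 8] and for mean-field ensemble samplers [7, 20]. The barrier-free rates in this literature concern dynamics that know the current density even where it has almost no mass. Our results allow a fraction of the mass to be missed and need no pointwise lower bound on $\xi/\pi$.

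Brofos et al. [4] study the ergodicity of adaptive flow samplers. Hofstadler and Rudolf [16] bound the error of adaptive chains whose kernels contract simultaneously. Hird, Maire and Negrea [15] analyze the cost of learning a linear preconditioner. Schmidler and Woodard [26] give lower bounds for adaptive samplers through hitting times and conductance. These are consistent with Theorem 3, where the population is large enough to cross every bottleneck.

Non-reversible lifts give square-root accelerations for particular chains and diffusions [9, 11], but they are limited by conductance [6]. Pozza and Zanella [24] show that multiple proposals by themselves give limited gains.

Our proofs use several known ideas. The mechanism is that of Fisher–KPP fronts [12, 17], and Theorem 1 is a sampling counterpart of the Alon–Milman diameter bound [1]. We describe resampling by exponential clocks, as in [23]. Summing a front over time resembles the odometer of aggregation models [18]. Appendix C uses a likelihood inequality found in [28] and the description-length argument of adaptive data analysis [10]. The link between maximum likelihood and coverage is studied in [5].

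## 5 Lower bounds

### 5.1 Sharpness of the mixing rate

**Theorem 5.** *Let $\gamma_0\in(0,1/128]$, $B\ge16$, $\eta\in[0,1/2]$ and $N\ge2$. There are $\pi,\mathsf R,\xi$ on a finite space, satisfying A1, $\gamma\ge\gamma_0$ and $\xi\le B\pi$, and proposals satisfying A2 with $W=1$ at all times, such that $\|\mu_T-\pi\|_{\rm TV}\le1/4$ implies*
$$T\ge C^{-1}\big(\gamma_0^{-1/2}+\eta/\gamma_0\big)\log B .$$

Thus (4) is sharp at constant accuracy, however large $N$ is.

### 5.2 Arbitrary parallel algorithms

A *query* returns a draw from $\xi$, a draw from $\mathsf R(x,\cdot)$, or the value $\pi(x)$, at a point $x$ chosen by the algorithm. The queries of a *round* may depend on the answers of earlier rounds. The algorithm knows a family containing the problem and has unlimited computing power.

**Theorem 6.** *Let $\ell,m,Q\ge1$ be integers, and let $p\ge\max\{m,\,8(2Q+1)(Q+2\ell)\}$ be prime. There is a family of $e^q$ problems $(\pi,\mathsf R,\xi)$, with $q=2\ell m\log p$, each satisfying A1, $\gamma\ge1/(4\ell^2)$ and $\xi\le2\ell\pi$, with the following property. Suppose that an algorithm makes at most $Q$ queries in $T$ rounds, and that on every problem its output has law within $1/4$ of $\pi$ in total variation. Then*

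1. *$T>\ell$;*
2. *if $2Q<m$, then $T\ge\ell^2/4$.*

Take the targets of this family as the proposal family. Corollary 4 then gives $O(\ell\log(2\ell))$ rounds and a number of queries polynomial in $\ell$ and $q$. By the first assertion, this number of rounds is optimal up to a logarithm. Since $m$ is arbitrary, the second assertion shows that a parallel method whose budget depends only on $\gamma$ and $B$ remains diffusive in the worst case.

## 6 Conclusions and further research directions

A proposal that only imitates the current walkers is enough to turn the diffusive mixing bound of any reversible kernel into a ballistic one. The gain is set by the mass that the proposal misses. Multiplicative errors elsewhere can be absorbed by drawing more candidates, which suggests training proposals for coverage.

Two questions remain. The first is to identify flow architectures for which a few gradient steps per iteration provably maintain A2. The second is to find the smallest population that attains the square-root rate.

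## Appendix A. The i-SIR algorithm

In Appendices A and B, relations between functions hold $\pi$-almost everywhere. A $\pi$-reversible kernel $\mathsf Q$ maps the law $f\pi$ to $(\mathsf Qf)\pi$. For a probability density $f$ with respect to $\pi$, write
$$D_c(f)=\pi((f-c)_+)=1-\pi(f\wedge c).$$
This functional is convex, and by Jensen's inequality it does not increase under $\mathsf Q$. For $0\le g\le1$, put $I(g)=\pi(g(1-g))$.

### A.1 i-SIR as a mixture of partial regenerations

If $\lambda$ is singular to $\pi$, then $\mathsf P_\lambda$ is the identity. Otherwise, for $s>0$, set $\psi(s)=\lambda(e^{-sw})$, $z(s)=\pi(e^{-sw})>0$, and
$$\mathsf Q_s(x,dy)=(1-e^{-sw(x)})\,\delta_x(dy)+e^{-sw(x)}\,\frac{e^{-sw(y)}\pi(dy)}{z(s)} .$$
Let $\mathsf Q_\infty$ be the identity. All these kernels are $\pi$-reversible.

**Lemma 7.** *We have $\mathsf P_\lambda=\mathbb E[\mathsf Q_S]$, where $S\in(0,\infty]$ satisfies $\mathbb P(S>s)=\psi(s)^{N-1}$ and has density $(N-1)\psi(s)^{N-2}z(s)$ on $(0,\infty)$.*

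*Proof.* Give the current state and each candidate an independent exponential clock whose rate is its weight. Selecting the first clock to ring implements i-SIR. Let $S$ be the first ringing time among the candidates, and let $X$ be the corresponding candidate. Then $\mathbb P(S>s)=\psi(s)^{N-1}$. On $\{S<\infty\}$, the pair $(S,X)$ has law
$$(N-1)\psi(s)^{N-2}w(y)e^{-sw(y)}\lambda(dy)\,ds=(N-1)\psi(s)^{N-2}e^{-sw(y)}\pi(dy)\,ds .$$
Given $(S,X)$, the state $x$ is replaced by $X$ with probability $e^{-Sw(x)}$. ∎

### A.2 Logistic growth under i-SIR

The next lemma gives an alternative. A global move either reduces the mass above a level $c$, or it nearly preserves the density below that level and adds a logistic growth term.

**Lemma 8.** *Let $\mu=f\pi$ satisfy $D_W(\mu\|\lambda)\le\eta$. Let $\delta\in(0,1/2]$, $\eta\le\delta/2$ and $N\ge2W+1$, and set $\zeta=\exp\{-\delta(N-1)/(2W)\}$. For every $c>0$ there is $r\in[0,1]$ with the following properties.*

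*(i) $(D_c(\mathsf P_\lambda f)-\delta)_+\le\min(1,r+\zeta)\,(D_c(f)-\delta)_+$.*

*(ii) If $c\le1-\delta$, then $r\ge1-\zeta$.*

*(iii) Whenever $0<b\le c$, $0\le g\le1$ and $f\ge bg$, there is a function $h$ such that*
$$g\le h\le1,\qquad \mathsf P_\lambda f\ge rb\,h,\qquad I(g)\le6\,\pi(h-g)+\eta/b .$$

*Proof.* Put $\beta(s)=\mu(e^{-sw})$ and $a(s)=\beta(s)/z(s)$, so that
$$\mathsf Q_sf=(1-e^{-sw})f+e^{-sw}a(s). \tag{6}$$
Integrating $1-e^{-sw}$ against $\mu\le W\lambda+(\mu-W\lambda)_+$ gives
$$1-\beta(s)\le W(1-\psi(s))+\eta. \tag{7}$$
The function $\beta$ is continuous and nonincreasing, and it tends to $0$ at infinity. Since $\psi(0+)=1$, (7) gives $\beta(0+)\ge1-\eta>1-\delta$. Choose $s_0$ with $\beta(s_0)=1-\delta$. By (7), $\psi(s_0)\le1-\delta/(2W)$, and hence $\mathbb P(S>s_0)\le\zeta$. Define
$$G=\{s\le s_0:a(s)\ge c\},\qquad r=\mathbb P(S\in G).$$

(i) Suppose $s\le s_0$ and $s\notin G$. By (6), $\mathsf Q_sf\le(1-e^{-sw})f+c$, so $D_c(\mathsf Q_sf)\le1-\beta(s)\le\delta$. The other values of $S$ have probability at most $\min(1,r+\zeta)$, and for them $D_c(\mathsf Q_Sf)\le D_c(f)$. The claim follows from Lemma 7 and the convexity of $(D_c-\delta)_+$.

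(ii) For $s\le s_0$ we have $a(s)\ge\beta(s)\ge1-\delta$. Thus $G=(0,s_0]$.

(iii) For $s\in G$ we have $a(s)\ge b$, and (6) gives
$$\mathsf Q_sf\ge bg+e^{-sw}(a(s)-bg)\ge bg+(1-g)e^{-sw}a(s).$$
For every other finite $s$, (6) gives $\mathsf Q_sf\ge(1-g)e^{-sw}a(s)$. Therefore
$$\mathsf P_\lambda f\ge rbg+(1-g)\Gamma,\qquad \Gamma(y)=\mathbb E\big[a(S)e^{-Sw(y)};\,S<\infty\big]. \tag{8}$$
We claim that
$$\Gamma\ge\frac r6\min(c,W/w). \tag{9}$$
This is trivial where $w=\infty$. Otherwise let $t=1/w(y)$, so that $\Gamma(y)\ge e^{-1}\mathbb E[a(S);S\le t]$. There are two cases.

- If $\mathbb P(S\in G,S\le t)\ge r/2$, this expectation is at least $rc/2$.
- If not, then $\mathbb P(S\in G,S>t)>r/2$, which implies $t<s_0$ and $\psi(t)^{N-1}>r/2$. By Lemma 7,
$$\mathbb E[a(S);S\le t]=\int_0^t(N-1)\psi(s)^{N-2}\beta(s)\,ds\ge\frac{(N-1)rt}4\ge\frac{rWt}2 .$$

Since $2e<6$, (9) follows.

Set $h=g+\frac16(1-g)\min\{g,W/(bw)\}$. Then $g\le h\le1$, and (8)–(9) give $\mathsf P_\lambda f\ge rbh$. Because $bg\le f$,
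$$\min\{g,W/(bw)\}\ge g-b^{-1}(f-W/w)_+ .$$
Finally, $\pi((f-W/w)_+)=D_W(\mu\|\lambda)\le\eta$, so $6\pi(h-g)\ge I(g)-\eta/b$. ∎

## Appendix B. Proofs of Section 2

### B.1 Fronts

We first isolate the property of the sampler that produces the acceleration.

**Definition 9.** A sequence of measurable functions $g_k:\mathbb X\to[0,1]$ is a *front with defect $\kappa\geq0$* if, at each step,
$$g_{k+1}\ge\mathsf Rg_k,\qquad I(g_k)\le6\,\pi(g_{k+1}-g_k)+\kappa .$$

The time average of a front over $n$ steps has energy of order $n^{-2}+\kappa/n$. This is the source of both terms in Theorem 1.

**Lemma 10.** *Let $g_0,\dots,g_{2n}$ be a front with defect $\kappa$. Put*
$$u=\frac1n\sum_{j=0}^{n-1}g_{2j},\qquad \Delta=\pi(g_{2n}-g_0),\qquad \rho=\frac{7\Delta}n+2\kappa .$$
*Then*
$$\mathcal E(u)\le\rho/n,\qquad\langle g_0,1-u\rangle\le\rho,\qquad\langle u,1-g_{2n}\rangle\le\rho .$$

*Proof.* The masses $\pi(g_k)$ are nondecreasing, and summing the defining inequality gives
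$$\sum_{k<2n}I(g_k)\le6\Delta+2n\kappa. \tag{10}$$
By reversibility, the bilinear form of $\mathcal E$ is $\mathcal E(\phi,\phi')=\langle\phi-\mathsf R^2\phi,\phi'\rangle=\langle\mathsf R^2\phi-\phi,1-\phi'\rangle$. Since $\mathsf R^2g_{2i}\le g_{2i+2}$ and $1-g_{2j}\ge0$, the off-diagonal terms telescope:
$$\sum_{i<j}\mathcal E(g_{2i},g_{2j})\le\sum_{i<j}\langle g_{2i+2}-g_{2i},1-g_{2j}\rangle=\langle g_{2j}-g_0,1-g_{2j}\rangle\le I(g_{2j}).$$
For the diagonal terms, use that $x(1-x)$ is $1$-Lipschitz on $[0,1]$:
$$\mathcal E(g_{2j})=I(\mathsf Rg_{2j})-I(g_{2j})\le I(g_{2j+1})-I(g_{2j})+\pi(g_{2j+1}-g_{2j}).$$
Adding these bounds and using (10), we obtain
$$n^2\mathcal E(u)\le\sum_{k<2n}I(g_k)+\Delta\le n\rho .$$

Reversibility also gives
$$\langle g_{k-i},1-g_{k+i}\rangle\le\langle g_{k-i},\mathsf R^i(1-g_k)\rangle=\langle\mathsf R^ig_{k-i},1-g_k\rangle\le I(g_k).$$
In particular, $\langle g_0,1-g_{2j}\rangle\le I(g_j)$ and $\langle g_{2j},1-g_{2n}\rangle\le I(g_{n+j})$. Average over $j<n$ and apply (10). ∎

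**Lemma 11.** *In the setting of Lemma 10, suppose that the first condition of A3 holds and that $\pi_i(g_0)\ge\sigma$ for all $i$. Then*
$$1-\pi(g_{2n})\le\frac{4\rho}\sigma\Big(1+\frac1{n\gamma_{\rm loc}}\Big).$$

*Proof.* Let $\phi=1-u$. Since $\phi^2\ge(1-g_{2n})\phi^2\ge(1-g_{2n})(1-2u)$, Lemma 10 gives
$$1-\pi(g_{2n})\le\pi(\phi^2)+2\rho .$$
Next, integrate
$$g_0(y)\phi(x)^2\le2(\phi(x)-\phi(y))^2+2g_0(y)\phi(y)$$
against $\sum_i\alpha_i\,\pi_i\otimes\pi_i$. This yields
$$\sigma\pi(\phi^2)\le\frac{4\mathcal E(u)}{\gamma_{\rm loc}}+2\langle g_0,\phi\rangle\le\frac{4\rho}{n\gamma_{\rm loc}}+2\rho .$$
Combine the two estimates, using $\sigma\le1$. ∎

### B.2 Proof of Theorem 1

Let $f_k=d\mu_k/d\pi$, so that $f_{k+1}=\mathsf R(\mathsf P_{\lambda_k}f_k)$. Set $\delta=\varepsilon/4\le1/8$. By A2 and (3), Lemma 8 applies at every time $k<T$, and $T\zeta\le\delta/2\le1/16$. The proof has three steps. For large $C$ in (2), the time intervals used below have total length at most $T$.

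**Step 1: a front below the density.** Fix a time $t$, a level $c$, and $0\le g_0\le1$ with $f_t\ge cg_0$. Let $r_k$ be the number given by Lemma 8 for $(\mu_{t+k},\lambda_{t+k},c)$, and put $b_k=c\,r_0\cdots r_{k-1}$.

Suppose that $b_K\ge b>0$, where $t+K\le T$. Given $f_{t+k}\ge b_kg_k$, take $h_k$ from Lemma 8(iii) and set $g_{k+1}=\mathsf Rh_k$. Then $f_{t+k+1}\ge b_{k+1}g_{k+1}$. Moreover, $g_{k+1}\ge\mathsf Rg_k$ and $\pi(g_{k+1})=\pi(h_k)$. By induction, $g_0,\dots,g_K$ is a front with defect $\eta/b$, and
$$f_{t+k}\ge b\,g_k\qquad(0\le k\le K). \tag{11}$$

**Step 2: halving the level.** For $j\ge1$, let $c=2^{j+3}$ and
$$n=\big\lceil2000\big(\gamma(2^{-j})^{-1/2}+\eta/\gamma(2^{-j})\big)\big\rceil .$$
We claim that
$$D_{2c}(f_t)\le1/2\quad\Longrightarrow\quad D_c(f_{t+2n})\le1/2. \tag{12}$$

Suppose that the hypothesis holds and the conclusion fails. The local steps do not increase $D_c$, so Lemma 8(i) gives
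$$\prod_{k<2n}\min(1,r_k+\zeta)\ge\frac{1/2-\delta}{1-\delta}\ge\frac37 .$$
Hence $\prod_{k<2n}r_k\ge3/7-T\zeta\ge1/4$.

Apply Step 1 with $g_0=1\wedge(f_t/c)$ and $b=c/4$. Integrating (11) gives $\pi(g_k)\le4/c$. Also,
$$\pi(g_0)\ge\frac{\pi(f_t\wedge2c)}{2c}\ge\frac1{4c}.$$
Since $n\ge2000$ and $\eta\le1/8000$, the quantity $\rho$ of Lemma 10 satisfies
$$\rho\le\frac{28/n+8\eta}c\le\frac1{32c}.$$

Let $\phi=(u-1/2)_+$. By Markov's inequality, $\pi(\phi\ne0)\le8/c=2^{-j}$. Since $\phi^2\ge g_0\phi^2\ge g_0(u-3/4)$,
$$\pi(\phi^2)\ge\frac{\pi(g_0)}4-\langle g_0,1-u\rangle\ge\frac1{32c}.$$
A Dirichlet form does not increase under composition with a $1$-Lipschitz map, so $\mathcal E(\phi)\le\mathcal E(u)\le\rho/n$. It follows that
$$\gamma(2^{-j})\le\frac{\mathcal E(\phi)}{\pi(\phi^2)}\le\frac{896}{n^2}+\frac{256\,\eta}n .$$
This contradicts the choice of $n$ and proves (12).

Apply (12) successively for $j=\lfloor\log_2B\rfloor,\dots,1$. The first application is valid at time $0$ because $2c\ge B$. We reach a time $t$, bounded by the first term of (2), at which $D_{16}(f_t)\le1/2$. Consequently $\pi(f_t\wedge1)\ge1/32$.

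**Step 3: filling the remaining mass.** Apply Step 1 at this time, with $c=1-\delta$ and $g_0=f_t\wedge1$. By Lemma 8(ii), $b_k\ge(1-\delta)(1-T\zeta)\ge1-2\delta$ up to the horizon $T$. We obtain a front with defect $2\eta$. Writing $x_k=1-\pi(g_k)$, we get from (11)
$$\|\mu_{t+k}-\pi\|_{\rm TV}=1-\pi(f_{t+k}\wedge1)\le\varepsilon/2+x_k. \tag{13}$$

Every $g_k$ has mass at least $1/32$. Apply Lemma 11 to $g_k,\dots,g_{k+2n}$, with the single component $\pi$, $\gamma_{\rm loc}=\gamma$ and $\Delta\le x_k$. This gives
$$x_{k+2n}\le128\Big(\frac{7x_k}n+4\eta\Big)\Big(1+\frac1{n\gamma}\Big).$$
Suppose that $x_k\le x$, where $x\ge\varepsilon/2$, so that $\eta\le x/2000$. For
$$n=\big\lceil10^4\big(\gamma^{-1/2}+\eta/(x\gamma)\big)\big\rceil,$$
the right-hand side is at most $x/2$.

Use this for $x=1,1/2,1/4,\dots$ as long as $x>\varepsilon/2$. The total time is at most the second term of (2), and at the end $x_k\le\varepsilon/2$. Since $x_k$ is nonincreasing, (13) completes the proof. ∎

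### B.3 Proof of Theorem 2

Step 1 and the derivation of (13) use only A1, A2, (3) and $\eta\le\varepsilon/8$. Perform them with $t=0$ and $g_0=f_0\wedge1$. By A3, Lemma 11 applies with $n=T/2$ and $\rho\le14/T+4\eta$. Thus
$$x_T\le\frac4\sigma\Big(\frac{14}T+4\eta\Big)\Big(1+\frac2{\gamma_{\rm loc}T}\Big),$$
and (13) gives the result. ∎

## Appendix C. Proof of Theorem 3

For a run of Algorithm 1, let $\mu_k$ be the random laws obtained by inserting the realized proposals into (1). Theorem 3 follows from (4) and the next proposition, because $T\ge\log(1/\varepsilon)$ there.

**Proposition 12.** *Assume A1 and A4. Let $\eta,\varepsilon\in(0,1/2]$, choose $(J,W)$ by (5), and let*
$$M\ge C\big(TJq+\log(1/\varepsilon)\big)(\eta^{-1}+\varepsilon^{-2}).$$
*Fix a measurable $\phi:\mathbb X\to[0,1]$. With probability at least $1-\varepsilon$, the realized proposals satisfy A2 and $|\hat\mu_T(\phi)-\mu_T(\phi)|\le\varepsilon$.*

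*Proof.* **Removing the dependence.** Let $\mathcal F$ be the set of uniform mixtures of $J$ members of the family, so that $|\mathcal F|\le e^{Jq}$. Since $\mathbb X$ is standard Borel, each $\mathsf K_\lambda$ can be simulated as a measurable function of the state and a uniform random variable. Give each walker its own initial point and its own independent uniform variables.

For each deterministic sequence $\nu\in\mathcal F^k$, these variables define $M$ virtual walkers driven by the proposals $\nu$. They are independent, with law $\mu^\nu=\xi\mathsf K_{\nu_0}\cdots\mathsf K_{\nu_{k-1}}$. Let $\hat\mu^\nu$ be their empirical law. The actual walkers coincide with the virtual walkers of the realized sequence. It therefore suffices to control all sequences at once.

Put $\tau=\eta/16$. Fix $k<T$, $\nu\in\mathcal F^k$ and $\lambda\in\mathcal F$, and abbreviate $\mu=\mu^\nu$ and $\hat\mu=\hat\mu^\nu$. By A4, fix a member $\lambda^*$ of the family, depending only on $\nu$, with $\int\mu^2/\lambda^*\le L$. Let $A=\{\lambda^*>J\lambda\}$. Each of the following statements fails with probability at most $e^{-M\tau}$:
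$$\hat\mu\big(\log(\mu/\lambda^*)\big)\le\log L+\tau, \tag{14}$$
$$\hat\mu\big(\log(\lambda/\mu)\big)\le2\log\textstyle\int\sqrt{\lambda\mu}+2\tau, \tag{15}$$
$$\hat\mu(A)\le\eta/4\ \Longrightarrow\ \mu(A)\le\eta/2. \tag{16}$$
For (14) and (15), apply Markov's inequality to the products of $\mu/\lambda^*$ and of $\sqrt{\lambda/\mu}$ over the virtual walkers. For (16), use the Chernoff bound $\mathbb P(\mathrm{Bin}(M,s)\le Ms/2)\le e^{-Ms/8}$.

For $\nu\in\mathcal F^T$, Hoeffding's inequality gives $|\hat\mu^\nu(\phi)-\mu^\nu(\phi)|\le\varepsilon$, except with probability $2e^{-2M\varepsilon^2}$. All these statements hold simultaneously, except with probability
$$3Te^{TJq-M\tau}+2e^{TJq-2M\varepsilon^2}\le\varepsilon .$$

Work on the event that they hold. At iteration $k$, take $\nu$ to be the realized past and $\lambda=\lambda_k$. Put $H_i=\hat\mu(\log(\Lambda_i/\mu))$. By (14) and the choice of $\theta_1$,
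$$H_1\ge-\log L-2\tau. \tag{17}$$

**First case of (5).** Here $\lambda=\Lambda_1$. From (15) and (17),
$$\int(\sqrt\mu-\sqrt\lambda)^2\le-2\log\int\sqrt{\lambda\mu}\le\log L+4\tau\le\eta/2 .$$
Since $\mu\le2\lambda+2(\sqrt\mu-\sqrt\lambda)^2$, we obtain $D_2(\mu\|\lambda)\le\eta$.

**Second case of (5).** For $2\le i\le J$, we have $\lambda^*>\Lambda_J\ge\Lambda_{i-1}$ on $A$. The choice of $\theta_i$ therefore gives
$$H_i-H_{i-1}\ge\hat\mu\big(\log(1+\lambda^*/\Lambda_{i-1})\big)-\tau\ge\hat\mu(A)\log2-\tau .$$
By (15), $H_J\le\log J+2\tau$. Together with (17), this yields
$$(J-1)\big(\hat\mu(A)\log2-\tau\big)\le\log(JL)+4\tau\le(J-1)\tau ,$$
where the last inequality follows from the choice of $J$.

Hence $\hat\mu(A)\le2\tau/\log2<\eta/4$, and (16) gives $\mu(A)\le\eta/2$. By Markov's inequality, $\mu(\mu/\lambda^*>2L/\eta)\le\eta/2$. Outside these two sets,
$$\mu\le(2L/\eta)\lambda^*\le(2LJ/\eta)\lambda=W\lambda .$$
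Thus $D_W(\mu\|\lambda)\le\eta$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 5

Let $n=\lfloor\log_2B\rfloor\ge4$, let $\ell\ge1$ be an integer, and let $\varrho\in(0,1]$. On $\{1,\dots,n\ell\}$, take $\pi(i)\propto2^{i/\ell}$ and $\xi=\pi(\cdot\mid i\le\ell)$. Since $\pi(i\le j\ell)=(2^j-1)/(2^n-1)$, we have $\xi\le B\pi$ and $\pi(i>(n-2)\ell)\ge3/4$.

Let $\mathsf R$ be the Metropolis kernel that proposes each neighbour with probability $\varrho/4$ and otherwise stays in place. It is lazy.

To bound its gap, first take $\varrho=1$. For any cut, let $A$ be the side not containing $n\ell$, and let $i=\max A$. The flow across the cut is at least $\pi(i)/4$, while $\pi(A)\le\pi(i)/(1-2^{-1/\ell})\le2\ell\pi(i)$. The conductance $\Phi$ is therefore at least $1/(8\ell)$. By Cheeger's inequality [27], the spectral gap is at least $\Phi^2/2$. Since $\mathrm{Id}-\mathsf R$ is proportional to $\varrho$, in general
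$$\gamma\ge\varrho/(128\ell^2).$$

Write $F_k(i)=\mu_k(\{i+1,\dots,n\ell\})$. Let $i_k$ be the least $i\ge1$ with $F_k(i)\le\eta$, and take $\lambda_k=\mu_k(\cdot\mid i\le i_k)$. Then A2 holds with $W=1$.

Suppose that $\|\mu_T-\pi\|_{\rm TV}\le1/4$, so that $F_T((n-2)\ell)\ge1/2$. We derive two bounds on $T$.

First, the global step does not enlarge the support, and the local step extends it by at most one site. Hence $T\ge(n-3)\ell$.

Second, consider $\Psi_k=\sum_{i\ge1}\min(\eta,F_k(i))$. States above $i_k$ have infinite weight and are never proposed. The global step thus leaves $F_k(i)$ unchanged for $i\ge i_k$, and the other terms of $\Psi_k$ are already maximal. The local step increases the sum by at most $\varrho$. Since $\Psi_0\le\eta\ell$ and $\Psi_T\ge\eta(n-2)\ell$, we get $T\ge\eta(n-3)\ell/\varrho$.

Choose $(\ell,\varrho)=(\lfloor(128\gamma_0)^{-1/2}\rfloor,1)$ or $(1,128\gamma_0)$, whichever gives the larger bound. In both cases $\gamma\ge\gamma_0$. ∎

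### D.2 Proof of Theorem 6

**The family.** Let $\mathbb X=\mathbb F_p^2$. A parameter $\theta=(\theta_0,\dots,\theta_{2\ell-1})$ consists of polynomials over $\mathbb F_p$ of degree less than $m$. Let $\pi_i$ be uniform on the graph of $\theta_i$, and put $\pi=(2\ell)^{-1}\sum_i\pi_i$ and $\xi=\pi_0$.

Let $\mathsf L$ be the walk on the labels $\{0,\dots,2\ell-1\}$ that moves to each neighbour with probability $1/4$ and otherwise stays in place. It is lazy and symmetric, with gap at least $1/(4\ell^2)$. From $x$, the kernel $\mathsf R$ chooses uniformly a label $i$ whose graph contains $x$, draws $i'\sim\mathsf L(i,\cdot)$, and draws a point from $\pi_{i'}$. Points on no graph are fixed.

We have $\mathsf R=\mathsf G^*\mathsf L\mathsf G$, where $\mathsf G\phi(i)=\pi_i(\phi)$. The map $\mathsf G$ is a mean-preserving contraction from $L^2(\pi)$ to $L^2$ of the uniform law on labels. Hence $\mathsf R$ is reversible and $\gamma\ge1/(4\ell^2)$.

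Let $A_\theta$ be the union of the graphs with label at least $\ell$, so that $\pi(A_\theta)\ge1/2$. Draw $\theta$ uniformly. The output of the algorithm must then lie in $A_\theta$ with probability at least $1/4$.

**First assertion.** Suppose that $T\le\ell$. Consider a modified run, in which the queries of round $t\ge1$ are answered as if the queried points lay on no graph with label at least $t-1$. By induction, these points are independent of $(\theta_i)_{i\ge t-1}$, and the output is independent of $(\theta_i)_{i\ge T}$.

Each queried point therefore lies on a disregarded graph with probability at most $2\ell/p$. The output lies in $A_\theta$ with at most the same probability. If none of these events occurs, the true run agrees with the modified run and misses $A_\theta$. The success probability is thus at most $2\ell(Q+1)/p<1/4$, a contradiction.

**Second assertion.** The run, together with the test of its output, reads $\theta$ at no more than $2Q+1\le m$ adaptively chosen abscissas. By Lagrange interpolation, we may replace the polynomials by independent uniform functions $\mathbb F_p\to\mathbb F_p$.

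Define an ideal run as follows. Each draw is a fresh uniform point of $\mathbb F_p^2$. It carries a hidden label, which is $0$ for a draw from $\xi$ and otherwise follows $\mathsf L$ from the label of the queried point. The oracle treats a drawn point as lying only on the graph of its most recent label, and treats every other point as lying on no graph. After the run, set $\theta_i(a)=b$ for each draw $(a,b)$ with label $i$, resolving conflicts arbitrarily. Choose all remaining values independently and uniformly.

Call an outcome *clean* if both of the following hold:

- every draw has a previously unused abscissa;
- among the points drawn, queried or output, the drawn ones lie only on the graph of their label, and the others lie on no graph.

By a union bound, the ideal outcome is clean except with probability at most $(2Q+1)(Q+2\ell)/p\le1/8$. Each clean outcome, consisting of the functions, labels and transcript, has the same probability in the true and ideal runs. Indeed, each draw contributes $p^{-1}$ for its abscissa and $p^{-1}$ for its function value in both runs, and the label transitions have the same probabilities. It follows that, with probability at least $1/8$, the ideal output is a drawn point with label at least $\ell$.

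In the ideal run, what the algorithm sees is independent of the label transitions. Given its view, the label of any drawn point is distributed as the position $i_t$ of the walk $\mathsf L$, started at $0$, after some $t\le T$ steps. Each step increases $\mathbb E[i_t^2]$ by at most $1/2$, so $\mathbb P(i_t\ge\ell)\le T/(2\ell^2)$. Hence $T\ge\ell^2/4$. ∎
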